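# Sharp Rates and Improved Oracle Complexity for Riemannian Stochastic Gradient Descent with Increasing Batch Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oowada and Iiduka proved that Riemannian stochastic gradient descent (RSGD) with an increasing batch size reduces the squared gradient norm at the rate $O(T^{-1})$. We show that, for a $C^\infty$ objective on a compact manifold, the same iteration yields a point whose mean squared gradient norm is $O(T^{-2+\delta})$ for every $\delta>0$. No convexity, analyticity, or Łojasiewicz inequality is assumed, and the noise needs only bounded variance. For $C^k$ objectives in dimension $d\ge2$, the rate is $O(T^{-2/q})$ with $q=\min\{2,1+\frac{d-1}{k-1}\}$, and this exponent is optimal for RSGD. The stochastic first-order oracle (SFO) complexity of RSGD on $C^\infty$ objectives falls from $O(\epsilon^{-4})$ to $O(\epsilon^{-3-\delta})$, and to $O(\epsilon^{-2-\delta})$ with a recursive gradient estimator. The returned point is the better of two random iterates, and we prove that an index chosen independently of the run does not suffice. The constants depend on the dimension.

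**Keywords:** Batch Size; Learning Rate; Quantitative Sard Theorem; Riemannian Stochastic Gradient Descent; SFO Complexity

## 1. Introduction

| Study/Theorem | Batch Size | Learning Rate | Convergence Analysis |
|---|---|---|---|
| Sakai and Iiduka (2025) | Increasing | Constant | $\Vert G_T\Vert^2=O(T^{-1})$ |
| Oowada and Iiduka (2025) | Constant | Constant and Decay | $\Vert G_T\Vert^2=O(T^{-1}+b^{-1})$ |
| Oowada and Iiduka (2025) | Increasing | Constant and Decay | $\Vert G_T\Vert^2=O(T^{-1})$ |
| Wu (2026) | Varying | Robbins–Monro | $\mathrm{grad}f(x_t)\to0$ a.s. |
| Theorem 5 | Constant | Constant and Decay | $\mathcal R_T=O(T^{-2/q}+b^{-1})$ |
| Theorem 6 | Exponential growth | Constant and Decay | $\mathcal R_T=O(T^{-2/q})$ |
| Theorem 6 | Growth of degree $c$ | Constant and Decay | $\mathcal R_T=O(T^{-2/q}+T^{-c})$ |
| Theorem 8 | Any | Constant and Decay | $\mathcal R_T=\Omega(T^{-2/q-\delta})$, worst case |

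*Table 1: Analyses of RSGD. Here $\|G_T\|^2:=\min_{t<T}\mathbb E\|\mathrm{grad}f(x_t)\|^2$. On a compact manifold, $\mathcal R_T$ (Section 2) bounds the mean squared gradient norm at the returned point. "Decay" means cosine annealing or polynomial decay.*

RSGD (Bonnabel, 2013) is the standard stochastic method for learning problems on manifolds, such as principal component analysis. Its speed is governed by the batch size (BS) and the learning rate (LR). Oowada and Iiduka (2025) analyzed the common schedules for both. Their main theorem states that an increasing BS gives the rate $O(T^{-1})$.

The usual argument for this rate allows the entire decrease of the objective to take place where the gradient is small. For a sufficiently smooth function on a compact set, this cannot happen, because the values taken at nearly critical points have small measure. We turn this fact into a Lyapunov function that tolerates finite-variance noise, and we determine the resulting exponent exactly.

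### 1.1 Previous Results and Our Contributions

**Constraint:** Oowada and Iiduka (2025) work on an arbitrary Riemannian manifold. Bonnabel (2013) and Wu (2026) prove almost sure convergence when the iterates remain in a compact set. Our lemma holds on any manifold and controls the iterates in any given compact set. It is unconditional on spheres and on Stiefel and Grassmann manifolds. Without confinement, no gain in the exponent is possible (Remark 9).

**Learning rate and batch size:** We cover every schedule of Oowada and Iiduka (2025), under the same condition $\eta_{\max}<2/L_r$.

**Objective function:** Oowada and Iiduka (2025) assume a smooth objective, but their proofs use only its gradient. We use more than $d$ derivatives, and Theorem 8 shows that this is necessary. Faster rates were known under stronger structure. Josz (2023) obtained $\min_{t<T}\|\nabla f(x_t)\|=o(T^{-1})$ for deterministic descent on definable functions with bounded trajectories. Tadić (2015) obtained asymptotic stochastic rates from the Łojasiewicz inequality. Smooth functions need not satisfy either hypothesis.

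**Convergence rate:** For general nonconvex objectives, Gratton et al. (2024) refined the deterministic $O(T^{-1})$ to $o(T^{-1})$. The standard SFO complexity of SGD is $O(\epsilon^{-4})$ (Ghadimi and Lan, 2013). It improves to $\tilde O(\epsilon^{-3.5})$ with a Lipschitz Hessian and averaging (Fang et al., 2019), and to $O(\epsilon^{-3})$ with variance reduction (Fang et al., 2018; Zhang et al., 2018). The lower bounds of Arjevani et al. (2023) let the dimension grow with $1/\epsilon$. In fixed dimension, Zhou et al. (2026) and Ou et al. (2026) design search algorithms that outperform gradient descent using exact oracles. Our subject is the unmodified stochastic iteration.

**Technique:** We use the quantitative Sard theorem of Yomdin (1983). The closest earlier use we know is that of Tadić and Doucet (2017), who bound the asymptotic bias of SGD with biased gradients. Our Lyapunov function is a regularized form of the desingularizing functions of Kurdyka (1998) and Bolte et al. (2010). Our lower bound follows the self-similar pattern of Whitney (1935).

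**Contributions:**

- We improve the rate of RSGD with an increasing BS from $O(T^{-1})$ to $O(T^{-2/q})$, which is $O(T^{-2+\delta})$ for $C^\infty$ objectives.
- We prove that the exponent is optimal for all $k,d\ge2$. We also show that the criterion $\|G_T\|^2$ cannot exhibit the improvement, because it can be dominated by rare runs.
- We obtain SFO complexity $O(\epsilon^{-2-q})$ for RSGD and $O(\epsilon^{-1-q})$ for its variance-reduced version.

## 2. Preliminaries

Let $\mathcal M$ be a $d$-dimensional Riemannian manifold. We omit base points from norms and inner products. We minimize $f(x)=\mathbb E_{\xi\sim\Pi}[f_\xi(x)]$, where $f^\star:=\inf f>-\infty$. This includes finite sums.

**Definition 1 (Retraction).** A retraction is a smooth map $R\colon T\mathcal M\to\mathcal M$ with $R_x(0)=x$ and $DR_x(0)=\mathrm{id}$ for every $x$.

The next two assumptions are those of Oowada and Iiduka (2025). They are in force throughout.

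**Assumption 2 (Retraction Smoothness).** For some $L_r>0$ and all $(x,v)\in T\mathcal M$,
$$f(R_x(v))\le f(x)+\langle\mathrm{grad}f(x),v\rangle+\tfrac{L_r}2\|v\|^2.$$

**Assumption 3 (Bounded Variance Estimator).** For every $x$, we have $\mathbb E_\xi[\mathrm{grad}f_\xi(x)]=\mathrm{grad}f(x)$ and $\mathbb E_\xi\|\mathrm{grad}f_\xi(x)-\mathrm{grad}f(x)\|^2\le\sigma^2$.

Let $f$ be of class $C^k$ with $k\ge2$, and fix an exponent $q$ satisfying
$$1<q\le2,\qquad q\ge q_{k,d}:=\min\Big\{2,\ 1+\frac{d-1}{k-1}\Big\}.$$
If $f$ is $C^\infty$, every $q\in(1,2]$ is admissible.

RSGD is the iteration $x_{t+1}=R_{x_t}(-\eta_tv_t)$, where $v_t=\mathrm{grad}f_{B_t}(x_t)$ averages $b_t$ fresh independent stochastic gradients. The schedules are deterministic, with $0\le\eta_t\le\eta_{\max}<2/L_r$. Put $g_t:=\|\mathrm{grad}f(x_t)\|$ and
$$W:=\{\lfloor T/2\rfloor,\dots,T-1\},\qquad A_T:=\sum_{t\in W}\eta_t>0,\qquad \rho_T:=\max_{t\in W}\frac{\eta_t}{b_t}.$$

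The returned point $\hat x_T$ is chosen by a two-candidate version of the selection rule of Ghadimi and Lan (2013). Draw two independent indices from $W$ with probabilities $\eta_t/A_T$. At each of the two iterates, compute a fresh minibatch gradient of size $\lceil1/\rho_T\rceil$, and return the iterate whose estimate has the smaller norm. Since $1/\rho_T\le A_T^{-1}\sum_{t\in W}b_t$, this does not change the order of the SFO complexity when $A_T\ge1$.

Fix a nonempty compact set $\mathcal K\subset\mathcal M$, and let $\Omega$ be the event that $x_t\in\mathcal K$ for all $t\in W$. Define
$$\bar g_T:=\frac1{A_T}\sum_{t\in W}\eta_tg_t\mathbf 1\{x_t\in\mathcal K\},\qquad \mathcal R_T:=\max\Big\{\mathbb E[\bar g_T^2],\ \mathbb E\big[\|\mathrm{grad}f(\hat x_T)\|^2\mathbf 1_\Omega\big]\Big\}.$$
When $\mathcal M$ is compact, we take $\mathcal K=\mathcal M$. The indicators then disappear, and $\mathcal R_T$ bounds each of
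$$\mathbb E\|\mathrm{grad}f(\hat x_T)\|^2,\qquad \mathbb E\Big[\min_{t<T}g_t^2\Big],\qquad \Big(\min_{t<T}\mathbb E g_t\Big)^2 .$$
For these quantities, the earlier analysis with an increasing BS gives $O(T^{-1})$.

## 3. Convergence Analysis

All the upper bounds in this section follow from one lemma. The corresponding lemma of Oowada and Iiduka (2025) contains the reciprocal of the sum of the LRs. Here that reciprocal is raised to the power $2/q$. Proofs of the upper bounds are in Appendix A.

**Lemma 4 (Underlying Analysis).** There is a constant $C$ such that
$$\boxed{\ \mathcal R_T\le C\big(A_T^{-2/q}+\sigma^2\rho_T\big).\ }$$
Moreover, for $\nu\in(0,1)$, with probability at least $1-\nu$,
$$\bar g_T\le C\big(A_T^{-1/q}+\sigma\sqrt{\rho_T}\big)\log(2/\nu).$$
The constant depends only on $\mathcal M,\mathcal K,k,q,L_r,\eta_{\max}$, and bounds on $\max_{\mathcal K}f-f^\star$ and on the derivatives of $f$ up to order $k$ near $\mathcal K$.

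### 3.1 Case (i): Constant BS; Constant or Decaying LR

For $0\le\eta_{\min}\le\eta_{\max}$ and $p>0$, the LRs are
$$\text{Constant:}\quad\eta_t=\eta_{\max},\tag{1}$$
$$\text{Diminishing:}\quad\eta_t=\eta_{\max}/\sqrt{t+1},\tag{2}$$
$$\text{Cosine annealing:}\quad\eta_t=\eta_{\min}+\tfrac12(\eta_{\max}-\eta_{\min})(1+\cos(\pi t/T)),\tag{3}$$
$$\text{Polynomial decay:}\quad\eta_t=\eta_{\min}+(\eta_{\max}-\eta_{\min})(1-t/T)^p.\tag{4}$$

**Theorem 5.** Let $b_t=b$. Then $\mathcal R_T=O(T^{-2/q}+\sigma^2/b)$ for LRs (1), (3), and (4), and $\mathcal R_T=O(T^{-1/q}+\sigma^2/(b\sqrt T))$ for LR (2).

### 3.2 Case (ii): Increasing BS; Constant or Decaying LR

The BS now grows every $K$ steps. For $\gamma,c>1$ and $a,b>0$, consider
$$\text{Exponential growth:}\quad b_t=\big\lceil b\gamma^{\lfloor t/K\rfloor}\big\rceil,\tag{5}$$
$$\text{Polynomial growth:}\quad b_t=\big\lceil(a\lfloor t/K\rfloor+b)^c\big\rceil.\tag{6}$$

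**Theorem 6 (Main Theorem).** For LRs (1), (3), and (4),
$$\mathcal R_T=O(T^{-2/q})\ \text{ with BS (5)},\qquad \mathcal R_T=O(T^{-2/q}+T^{-c})\ \text{ with BS (6)}.$$
For LR (2), $\mathcal R_T=O(T^{-1/q})$ with either BS.

In particular, let $\mathcal M$ be compact and $f\in C^\infty$. Use LR (1), (3), or (4), with BS (5) or with BS (6) and $c\ge2$. Then, for every $\delta>0$,
$$\mathbb E\|\mathrm{grad}f(\hat x_T)\|^2=O(T^{-2+\delta}).$$

The earlier rates were $O(T^{-1})$ for LRs (1), (3), and (4), and $O(T^{-1/2})$ for LR (2). Every one of these exponents improves when $k>d$. The algorithm does not need to know $k$ or $q$.

### 3.3 Cases (iii) and (iv): Increasing or Constant BS; Warm-up LR

Let $\eta_t\in[0,\eta_{\max}]$ be arbitrary for $t<T_w$. Afterwards, let it follow one of (1)–(4), with $t/T$ replaced by $(t-T_w)/(T-T_w)$.

**Theorem 7.** For $T\ge2T_w$, the bounds of Theorems 5 and 6 hold for these LRs, with constants independent of $T_w$.

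### 3.4 Sharpness

The following theorem is proved in Appendix C. It uses the retraction $R_x(v)=x+v$ and $L_r=1/\eta_{\max}$.

**Theorem 8.** Let $\delta,\eta_{\max}>0$.

(I) Let $k,d\ge2$. There are $c_0>0$ and a $C^k$-bounded family of $C^\infty$ functions on a flat $d$-torus, satisfying Assumption 2, with the following property. For any LRs in $[0,\eta_{\max}]$ with $A:=\sum_{t<T}\eta_t\ge1$, noiseless RSGD on some member of the family, from some initial point, satisfies
$$\min_{t<T}g_t^2\ge c_0A^{-2/q_{k,d}-\delta}.$$

(II) There are a $C^\infty$ problem on a circle, satisfying Assumptions 2 and 3, and an initial point such that RSGD with LR (1) and any fixed BS schedule has $\|G_T\|^2=\Omega(T^{-1-\delta})$.

Part (I) matches the exponent of Lemma 4. Part (II) explains why the output must be selected using the run.

**Remark 9 (Noncompact Manifolds).** By inequality (8) below, the process $f(x_t)-f^\star+\frac{L_r\sigma^2}2\sum_{s=t}^{T-1}\eta_s^2/b_s$ is a nonnegative supermartingale. Suppose that $f$ has compact sublevel sets, and take $\mathcal K=\{f\le f^\star+y\}$. The maximal inequality gives
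$$\mathbb P(\Omega^c)\le\frac1y\Big(f(x_0)-f^\star+\frac{L_r\sigma^2}2\sum_{t<T}\frac{\eta_t^2}{b_t}\Big).$$
For BSs (5) and (6), this is $O(1/y)$ uniformly in $T$. Thus Theorem 6 applies on an event of arbitrarily high probability.

Some confinement is necessary. If $f(x)=x^{-\alpha}$ on $[1,\infty)$ and $x_0=1$, gradient descent with a constant LR has $x_t\asymp t^{1/(2+\alpha)}$ and $g_t^2\asymp t^{-1-\alpha/(2+\alpha)}$, where $\alpha>0$ can be arbitrarily small.

## 4. SFO Complexity

SFO complexity counts stochastic gradient evaluations. Oowada and Iiduka (2025) state a bound $O(\epsilon^{-2})$ for a fixed number $M$ of BS increases. In their notation, it comes from the stage length $\tilde Q_1/(M\epsilon^2-\tilde Q_3\sigma^2/b_0)$. This is positive only when $\epsilon^2>\tilde Q_3\sigma^2/(Mb_0)$, so the calculation does not cover $\epsilon\to0$. In that limit the benchmark is $O(\epsilon^{-4})$. The next two theorems are proved in Appendix B.

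**Theorem 10.** Let $\mathcal M$ be compact. With LR (1), (3), or (4) and $b_t\asymp(t+1)^{2/q}$, RSGD attains $\mathbb E\|\mathrm{grad}f(\hat x_T)\|^2\le\epsilon^2$ in $O(\epsilon^{-q})$ iterations with SFO complexity $O(\epsilon^{-2-q})$. The same SFO complexity holds for $b_t=1$ and $\eta_t=\eta_{\max}(t+1)^{-2/(2+q)}$.

A recursive estimator removes another factor $1/\epsilon$. Let $P_{x,v}$ denote parallel transport along $s\mapsto R_x(sv)$, $0\le s\le1$. Suppose that, for $\|v\|\le\eta_{\max}$,
$$\mathbb E_\xi\|\mathrm{grad}f_\xi(R_x(v))-P_{x,v}\,\mathrm{grad}f_\xi(x)\|^2\le\Lambda^2\|v\|^2.\tag{7}$$
This holds for every finite sum of smooth functions on a compact manifold.

We use the R-SPIDER method (Fang et al., 2018; Zhang et al., 2018). Given $\epsilon\in(0,1]$, put $m=\lceil1/\epsilon\rceil$ and $T=\lceil\epsilon^{-q}\rceil$. When $m$ divides $t$, let $v_t$ be a minibatch gradient of size $m^2$. Otherwise, draw a batch $B_t$ of size $m$ and set
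$$v_t=\mathrm{grad}f_{B_t}(x_t)-P_{x_{t-1},-\eta_{t-1}v_{t-1}}\big(\mathrm{grad}f_{B_t}(x_{t-1})-v_{t-1}\big).$$
Update $x_{t+1}=R_{x_t}(-\eta_tv_t)$ with $\eta_t=\eta_{\max}\epsilon/\max\{\epsilon,\|v_t\|\}$. Return $x_\tau$, where $\tau\in\{0,\dots,T-1\}$ is drawn with probability proportional to $\eta_\tau$.

**Theorem 11.** If $\mathcal M$ is compact and (7) holds, then $\mathbb E\|\mathrm{grad}f(x_\tau)\|=O(\epsilon)$, and the SFO complexity is $O(\epsilon^{-1-q})$.

For $C^\infty$ objectives, the two complexities are $O(\epsilon^{-3-\delta})$ and $O(\epsilon^{-2-\delta})$. The second is within $\epsilon^{-\delta}$ of the cost of estimating a single mean. Estimating the whole gradient field by nonparametric regression also approaches this cost, with exponent $2+d/(k-1)$ (Stone, 1982). For $k>d\ge2$, Theorem 11 reaches the smaller exponent $2+(d-1)/(k-1)$ by local descent.

## 5. Conclusion

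On a compact manifold of dimension $d\ge2$, RSGD with a sufficiently fast increasing BS converges on $C^k$ objectives with exponent $2/q_{k,d}$, and this exponent is optimal in the worst case. It exceeds the previously known exponent $1$ exactly when $k>d$, and it tends to $2$ as $k\to\infty$. The constants inherited from Yomdin's theorem grow quickly with $d$, so the bounds describe high accuracy in a fixed dimension. We leave open whether some schedule gives RSGD an SFO complexity of $O(\epsilon^{-2-\delta})$ without variance reduction.

## Appendix A. Proofs of Lemma 4 and Theorems 5–7

Constants $C$ may change from line to line. Put $\bar f:=\max_{\mathcal K}f$ and $J:=[f^\star,\bar f]$. We use the following published result.

**Yomdin's theorem for polynomials** (Yomdin, 1983; Yomdin and Comte, 2004). *Let $P$ be a polynomial of degree at most $k$ on $\mathbb R^d$, let $B$ be a ball of radius $r$, and let $s>0$. Then $\{P(y):y\in B,\ \|\nabla P(y)\|\le s\}$ can be covered by $C(k,d)$ intervals of length $rs$.*

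The next lemma is Yomdin's estimate for $C^k$ functions, in the thickened form that we need.

**Lemma 12 (Nearly Critical Values).** For every $s>0$, the set
$$V(s):=\{y\in J:\ |y-f(x)|\le s^2\text{ for some }x\in\mathcal K\text{ with }\|\mathrm{grad}f(x)\|\le s\}$$
has Lebesgue measure $|V(s)|\le Cs^{2-q}$.

*Proof.* If $s\ge1$ or $q=2$, use $|V(s)|\le|J|$. Otherwise $k>d$, and we put $r=s^{1/(k-1)}<1$.

Cover $\mathcal K$ by finitely many coordinate unit balls whose charts contain the closed concentric balls of radius $3$. On these larger balls, the Riemannian and Euclidean gradient norms are comparable. Cover the unit balls by $Cr^{-d}$ balls of radius $r$ centered in them. On each small ball, the Taylor polynomial $P$ of degree $k-1$ satisfies
$$|f-P|\le Cr^k,\qquad\|\nabla f-\nabla P\|\le Cr^{k-1}=Cs.$$
A point with $\|\mathrm{grad}f\|\le s$ therefore has $\|\nabla P\|\le Cs$. By Yomdin's theorem, the values of $f$ at such points of one small ball lie in $C$ intervals of length $Cr^k$. Thickening these intervals by $s^2=r^{2k-2}\le r^k$ changes only the constant. Hence
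$$|V(s)|\le Cr^{k-d}=Cs^{2-q_{k,d}}\le Cs^{2-q}.\qquad\blacksquare$$

For $\epsilon>0$ and $y\in\mathbb R$, define
$$\omega(y):=\min_{x\in\mathcal K}\big(\epsilon^2+\|\mathrm{grad}f(x)\|^2+|y-f(x)|\big)^{1/2},\qquad\phi_\epsilon(y):=\int_{f^\star}^y\frac{dz}{\omega(z)}.$$
Then $\omega\ge\epsilon$, and $\omega^2$ is $1$-Lipschitz.

**Lemma 13 (Lyapunov Function).** The function $\phi=\phi_\epsilon$ has the following properties.

(a) It is increasing and $1/\epsilon$-Lipschitz, and $\phi(\bar f)\le C\epsilon^{1-q}$.

(b) If $x\in\mathcal K$, $g=\|\mathrm{grad}f(x)\|$, and $0\le\alpha\le\eta_{\max}$, then
$$\phi(f(x))-\phi(f(x)-\alpha g^2)\ge\frac{\alpha(g-\epsilon)}{\sqrt{1+\eta_{\max}}}.$$

(c) If $y\in\mathbb R$, $u\ge0$, $\mathbb EZ=0$, and $\mathbb EZ^2\le u\epsilon^2/16$, then
$$\mathbb E\phi(y-u+Z)\le\phi(y)-\tfrac12\big(\phi(y)-\phi(y-u)\big).$$

*Proof.* (a) We have $0<\phi'\le1/\epsilon$ and $\{y\in J:\omega(y)\le s\}\subset V(s)$. Since $q>1$, Lemma 12 gives
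$$\phi(\bar f)\le\sum_{j\ge0}\frac{|V(2^{j+1}\epsilon)|}{2^j\epsilon}\le C\sum_{j\ge0}(2^j\epsilon)^{1-q}\le C\epsilon^{1-q}.$$

(b) On $[f(x)-\alpha g^2,f(x)]$, using $x$ in the minimum gives $\omega\le\sqrt{1+\eta_{\max}}\,(g+\epsilon)$. Now use $g^2/(g+\epsilon)\ge g-\epsilon$.

(c) Put $w=\omega(y-u)$ and $D=\phi(y)-\phi(y-u)$. The Lipschitz property of $\omega^2$ gives
$$D\ge\frac{u}{\sqrt{w^2+u}}\ge\frac12\min\Big\{\frac uw,\sqrt u\Big\}.$$
For $z\in\mathbb R$ and $w_z=\omega(y-u+z)$, it also gives
$$|\phi'(y-u+z)-\phi'(y-u)|=\frac{|w_z^2-w^2|}{w_zw(w_z+w)}\le\frac{|z|}{\epsilon w^2}.$$
We estimate the effect of $Z$ in two ways. A first-order expansion with $\mathbb EZ=0$ gives one bound, and the Lipschitz property of $\phi$ gives another:
$$\mathbb E\phi(y-u+Z)-\phi(y-u)\le\min\Big\{\frac{\mathbb EZ^2}{2\epsilon w^2},\frac{\mathbb E|Z|}\epsilon\Big\}\le\min\Big\{\frac{u\epsilon}{32w^2},\frac{\sqrt u}4\Big\}\le\frac D2.$$
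The last step uses $\epsilon\le w$. Since $\phi(y-u)=\phi(y)-D$, the claim follows. $\blacksquare$

### A.1 Proof of Lemma 4

**[One step]** Put $\kappa=1-L_r\eta_{\max}/2\in(0,1)$ and $e_t=v_t-\mathrm{grad}f(x_t)$. Expanding Assumption 2 yields
$$f(x_{t+1})\le f(x_t)-u_t+Z_t+\tfrac{L_r}2\eta_t^2\|e_t\|^2,\tag{8}$$
where
$$u_t=\kappa\eta_tg_t^2,\qquad Z_t=-\eta_t(1-L_r\eta_t)\langle\mathrm{grad}f(x_t),e_t\rangle.$$
Let $\mathbb E_t$ denote expectation given $x_0,\dots,x_t$, and choose
$$\epsilon=A_T^{-1/q}+4\sigma\sqrt{\rho_T/\kappa}.$$
For $t\in W$, Assumption 3 and $|1-L_r\eta_t|\le1$ give
$$\mathbb E_tZ_t=0,\qquad\mathbb E_tZ_t^2\le\frac{\eta_t^2g_t^2\sigma^2}{b_t}\le\frac{u_t\epsilon^2}{16},\qquad\mathbb E_t\big[\eta_t^2\|e_t\|^2\big]\le\eta_t\epsilon^2.$$

Set $\Phi_t=\phi_\epsilon(\min\{f(x_t),\bar f\})$, $a_t=\eta_tg_t\mathbf 1\{x_t\in\mathcal K\}$, and $c_1=\kappa/(2\sqrt{1+\eta_{\max}})$. We claim that
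$$\mathbb E_t\Phi_{t+1}\le\Phi_t-c_1a_t+(c_1+L_r)\eta_t\epsilon.\tag{9}$$
If $f(x_t)>\bar f$, then $a_t=0$ and $\Phi_{t+1}\le\Phi_t$, so (9) holds. Otherwise, (8) and Lemma 13(a), (c) give
$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\tfrac12\big[\phi_\epsilon(f(x_t))-\phi_\epsilon(f(x_t)-u_t)\big]+L_r\eta_t\epsilon.$$
The bracket is always nonnegative. When $x_t\in\mathcal K$, it is at least $2c_1\eta_t(g_t-\epsilon)$ by Lemma 13(b). This proves (9).

**[Moments]** We have $0\le\Phi_t\le C\epsilon^{1-q}\le C\epsilon A_T$. Summing (9) shows that, for every $t\in W$,
$$\mathbb E_t\sum_{s=t}^{T-1}a_s\le H:=C\epsilon A_T.$$
We now apply Khasminskii's moment argument. Let $S=\sum_{t\in W}a_t=A_T\bar g_T$. Then
$$S^j\le j!\sum_{t_1\le\dots\le t_j}a_{t_1}\cdots a_{t_j}.$$
Conditioning successively, starting with the last index, gives $\mathbb ES^j\le j!H^j$. Thus $\mathbb E\bar g_T^2\le C\epsilon^2$ and $\mathbb Ee^{S/(2H)}\le2$. Markov's inequality gives the probability bound in the lemma.

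**[Returned point]** Let $\tau_1,\tau_2$ be the sampled indices, and let $\zeta_1,\zeta_2$ be the norms of the errors in the two fresh estimates. The selection rule implies
$$\|\mathrm{grad}f(\hat x_T)\|\le\min\{g_{\tau_1},g_{\tau_2}\}+\zeta_1+\zeta_2\le\sqrt{g_{\tau_1}g_{\tau_2}}+\zeta_1+\zeta_2.$$
Given a run in $\Omega$, independence of the indices shows that $g_{\tau_1}g_{\tau_2}$ has conditional mean $\bar g_T^2$. Also, $\mathbb E\zeta_i^2\le\sigma^2\rho_T$. Therefore
$$\mathbb E\big[\|\mathrm{grad}f(\hat x_T)\|^2\mathbf 1_\Omega\big]\le3\mathbb E\bar g_T^2+6\sigma^2\rho_T\le C\big(A_T^{-2/q}+\sigma^2\rho_T\big).\qquad\blacksquare$$

### A.2 Proofs of Theorems 5–7

**[LRs (1), (3), (4)]** At least $T/4$ indices in $W$ satisfy $t\le3T/4$. At these indices, $\eta_t\ge\eta_{\max}\min\{1/8,4^{-p}\}$. Hence $A_T=\Omega(T)$, while $\rho_T\le\eta_{\max}/\min_Wb_t$.

**[LR (2)]** Here $A_T\ge\eta_{\max}\sqrt T/2$ and $\rho_T\le\eta_{\max}\sqrt{2/T}/\min_Wb_t$.

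**[BSs]** The quantity $\min_Wb_t$ equals $b$ for a constant BS, is $\Omega(T^c)$ for (6), and grows exponentially for (5). Substitution into Lemma 4 proves Theorems 5 and 6.

**[Warm-up]** If $T\ge2T_w$, every $t\in W$ satisfies $t\ge T_w$ and $(t-T_w)/(T-T_w)\le t/T$. The same estimates therefore prove Theorem 7. $\blacksquare$

## Appendix B. Calculation of SFO Complexity

### B.1 Proof of Theorem 10

For the increasing BS, we have $A_T=\Omega(T)$ and $\rho_T=O(T^{-2/q})$. By Lemma 4, $T=O(\epsilon^{-q})$ iterations suffice. They cost $O(T^{1+2/q})=O(\epsilon^{-2-q})$ evaluations.

For $b_t=1$, we have $A_T\asymp T^{q/(2+q)}$ and $\rho_T\asymp T^{-2/(2+q)}$. Hence $\mathcal R_T=O(T^{-2/(2+q)})$, and $T=O(\epsilon^{-2-q})$ suffices. $\blacksquare$

### B.2 Proof of Theorem 11

The cost is at most $\lceil T/m\rceil m^2+2mT=O(\epsilon^{-1-q})$.

**[Estimator error]** Write $\eta=\eta_{\max}$ and $e_t=v_t-\mathrm{grad}f(x_t)$. When $m$ divides $t$, we have $\mathbb E\|e_t\|^2\le\sigma^2\epsilon^2$. At any other step, $e_t$ is the parallel transport of $e_{t-1}$ plus a conditionally centered term. By (7) and $\|\eta_{t-1}v_{t-1}\|\le\eta\epsilon$, that term has second moment at most $\Lambda^2\eta^2\epsilon^2/m$. Parallel transport is an isometry, so
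$$Y:=\frac1{T\epsilon^2}\sum_{t<T}\|e_t\|^2\quad\text{satisfies}\quad\mathbb EY\le\sigma^2+\Lambda^2\eta^2.$$

**[Pathwise bound]** Inequality (8) holds for any directions and any steps in $[0,\eta]$. By Young's inequality,
$$f(x_{t+1})\le f(x_t)-\tfrac\kappa2\eta_tg_t^2+\tfrac2\kappa\eta_t\|e_t\|^2.$$
Apply $\phi_s$ with $\mathcal K=\mathcal M$, use Lemma 13(a), (b), and sum over $t$. Then use $\|e_t\|\le s+\|e_t\|^2/s$. With $A=\sum_{t<T}\eta_t$, we obtain, on every run and for every $s>0$,
$$\sum_{t<T}\eta_t(g_t+\|e_t\|)\le2sA+C\big(s^{1-q}+T\epsilon^2Y/s\big).$$
Put $U=T\eta/A\ge1$ and choose $s=U\epsilon/4$. Since $T\ge\epsilon^{-q}$,
$$Q:=\frac1{T\eta\epsilon}\sum_{t<T}\eta_t(g_t+\|e_t\|)\le\frac12+C\Big(U^{1-q}+\frac YU\Big).$$

The step-size rule gives $\eta\epsilon\le\eta_t(\epsilon+g_t+\|e_t\|)$, and hence $1\le1/U+Q$. Therefore
$$\frac12\le\frac{1+CY}U+CU^{1-q}.$$
One of the two terms on the right is at least $1/4$. As $q>1$, it follows that $U\le C(1+Y)$. Finally,
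$$\mathbb E[g_\tau\mid\text{run}]=\frac1A\sum_{t<T}\eta_tg_t\le U\epsilon Q\le C\epsilon(1+Y).$$
Taking expectations completes the proof. $\blacksquare$

## Appendix C. Proof of Theorem 8

### C.1 Part (I)

We build a function that guides gradient descent through many small balls, and then insert a rescaled copy of the construction into each ball. Write $y=(y_1,y_\perp)\in\mathbb R^d$.

**[The curve]** Fix a small $\lambda>0$ and put $m=\lfloor\beta\lambda^{-\min\{k,d\}}\rfloor$, where $\beta=\beta(d)\le1/20$ is small enough. Choose a smooth embedded unit-speed curve $\Gamma\colon\mathbb R\to\mathbb R^d$ with two properties:

- It follows the $y_1$-axis in the positive direction, except for one arc inside $B(0,1/2)$.
- It meets each of $m$ disjoint closed balls $\bar B(z_i,5\lambda)\subset B(0,1/2)$ in exactly one diameter.

To obtain it, traverse a cubic grid of mesh $30\lambda$ inside $B(0,1/4)$ row by row, from one corner to the opposite one. Round the corners and join the two ends to the axis outside the grid. The path has $\Theta(\lambda^{-d})$ edges, and we take the $z_i$ to be the midpoints of $m$ of them, in order. Let $S_i(y)=z_i+\lambda U_iy$, where $U_i$ is orthogonal and its first column is the direction of $\Gamma$ at $z_i$.

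**[The basic function]** Choose a smooth $h$ with $h'<0$ such that $h(s)=-\Gamma_1(s)$ when $\|\Gamma(s)\|\ge3/4$, and $h'=-\lambda^{k-1}$ on the diameters. This is possible because the diameters use only $10m\lambda^k\le1/2$ of the available decrease $3/2$.

Choose a smooth $\mu\ge0$ that vanishes on the diameters and where $\|\Gamma\|\ge3/4$. On each of the $m+1$ remaining arcs, make $\mu$ large enough that
$$\int\frac{\mu(s)}{|h'(s)|}\,ds\ge8\log\frac2\lambda.\tag{10}$$
In a thin tube around $\Gamma$, let $s(y)$ be the parameter of the nearest point of $\Gamma$, and let $w(y)$ be the distance to it. There is a smooth function $F$ with
$$F=h(s)+\tfrac12\mu(s)w^2\ \text{ near }\Gamma,\qquad F(y)=-y_1\ \text{ for }\|y\|\ge1,$$
$$F(S_iy)=F(z_i)-\lambda^ky_1\ \text{ for }\|y\|\le4.$$
Indeed, for a thin enough tube these formulas agree on the overlaps of slightly larger open sets, so a partition of unity extends them.

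**[Connecting the balls]** In the tube, $\nabla s$ is orthogonal to $\nabla(w^2)$. For sufficiently small $r<\lambda/2$, the negative gradient flow of $F$ in $\{w\le r\}$ therefore satisfies
$$\dot w=-\mu(s)w,\qquad\dot s=-\big(h'+\tfrac12\mu'w^2\big)\|\nabla s\|^2\in\big[|h'|/8,\ 8|h'|\big].$$
Thus $w$ never increases. By (10), crossing one of the $m+1$ arcs multiplies $w$ by at most $\lambda/2$. Define the boxes
$$I=\{-3\le y_1\le-2,\ \|y_\perp\|\le r\},\qquad O=\{2\le y_1\le3,\ \|y_\perp\|\le r\}.$$

Consider the pairs $(I,S_1I)$, $(S_1O,S_2I)$, …, $(S_mO,O)$. From any point of the first box of a pair, the flow reaches the middle cross-section of the second box in bounded time, within half of its transverse radius. On the way, it stays in $B(0,7/2)$ and at distance at least $3\lambda/2$ from every $z_i$, and $\|\nabla F\|$ stays bounded away from zero.

Euler's method converges uniformly on bounded time intervals, because $\nabla F$ is bounded and Lipschitz. Hence there are $\bar\eta,c_2\in(0,1)$ with the following property.

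(∗) Gradient descent on $F$, with steps in $[0,\bar\eta]$ having divergent sum, goes from the first box of each pair to the second. Until it arrives, it stays in $B(0,4)\setminus\bigcup_i\bar B(z_i,\lambda)$ and has $\|\nabla F\|\ge c_2$.

**[Recursion]** Put $F_0(y)=-y_1$ and
$$F_n=F+\lambda^k\sum_{i=1}^m(F_{n-1}-F_0)\circ S_i^{-1}.$$
By induction, $F_n-F_0$ is supported in $\bar B(0,1)$. Thus $F_n=F$ outside the balls $\bar B(z_i,\lambda)$, and
$$F_n(S_iy)=F(z_i)+\lambda^kF_{n-1}(y)\qquad(\|y\|\le4).\tag{11}$$
This rescaling preserves the norm of the $k$th derivative, so $\sup\|D^kF_n\|\le\sup\|D^kF\|$. Integrating from outside the unit ball bounds the lower derivatives of $F_n-F_0$ uniformly in $n$.

Let $\Theta=m\lambda^{2-k}>1$. We claim that gradient descent on $F_n$, started in $I$ with steps as in (∗), reaches $O$, and that up to its arrival:

- it stays in $B(0,4)$;
- all gradient norms are at least $c_2\lambda^{(k-1)n}$;
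- the steps sum to at least $\Theta^n$.

For $n=0$, the motion is a translation with unit gradient, and the claim is clear. For $n\ge1$, property (∗) handles the connections between the balls. By (11), the motion from $S_iI$ is the image under $S_i$ of gradient descent on $F_{n-1}$ with steps $\lambda^{k-2}\eta_t\le\bar\eta$, and its gradient norms are multiplied by $\lambda^{k-1}$. By induction, it reaches $S_iO$ within $B(z_i,4\lambda)$, after steps summing to at least $\lambda^{2-k}\Theta^{n-1}$. Adding the $m$ passages proves the claim.

**[Conclusion]** Let $\chi$ be a smooth cutoff that equals $1$ on $B(0,4)$ and is supported in $B(0,5)$. Regard $f_n=\theta\chi F_n$ as a function on $\mathbb R^d/(12\mathbb Z)^d$. Choose $\theta>0$ so small that $\theta\eta_{\max}\le\bar\eta$ and $\|D^2f_n\|\le1/\eta_{\max}$ for all $n$. This family is bounded in $C^k$ and satisfies Assumption 2.

Given the LRs, extend them by $\eta_{\max}$ from time $T$ on. Start in $I$, and take the least $n\ge0$ with $\Theta^n>\theta A$. The passage to $O$ lasts more than $T$ steps, so
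$$\min_{t<T}g_t\ge\theta c_2\lambda^{(k-1)n}\ge c_3A^{-\alpha},\qquad\alpha=\frac{(k-1)\log(1/\lambda)}{\log\Theta},$$
where $c_3>0$ does not depend on $A\ge1$. As $\lambda\to0$,
$$\alpha\to\frac{k-1}{\min\{k,d\}+k-2}=\frac1{q_{k,d}}.$$
Fixing $\lambda$ with $2\alpha\le2/q_{k,d}+\delta$ proves (I). $\blacksquare$

### C.2 Part (II)

Write $\eta=\eta_{\max}$, and take an integer $\ell\ge3$ with $1/(\ell-2)\le\delta$. On $\mathbb R/4\mathbb Z$, choose a smooth $f$ with $f(x)=-\theta x^\ell/\ell$ on $[0,1]$, $f'(2)\ne0$, and $|f''|\le1/\eta$, for a small $\theta>0$. Let $\psi$ be smooth, vanish near $[0,1]$, and satisfy $\psi'(2)=1$. Set $f_\xi=f+\xi\psi$, where $\xi$ is standard normal, and start at $x_0=2$.

Both assumptions hold. The point $x_1$ has a wrapped normal distribution, so its density is bounded below on the circle.

On $[0,1]$ there is no noise, and RSGD applies the increasing map $\Psi(x)=x+\eta\theta x^{\ell-1}$. Define $y_0=1$ and $\Psi(y_{t+1})=y_t$, with $y_{t+1}\in(0,y_t)$. The mean value theorem gives
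$$y_{t+1}^{2-\ell}-y_t^{2-\ell}\le(\ell-2)y_{t+1}^{1-\ell}(y_t-y_{t+1})=(\ell-2)\eta\theta.$$
Hence $y_t=\Omega(t^{-1/(\ell-2)})$, and
$$y_{t-1}-y_t=\eta\theta y_t^{\ell-1}=\Omega(t^{-1-\delta}).$$
If $x_1\in[y_t,y_{t-1}]$, then $x_t\in[y_1,1]$ and $g_t\ge\theta y_1^{\ell-1}$. Therefore $\mathbb Eg_t^2\ge c_4t^{-1-\delta}$ for some $c_4>0$ and every $t\ge1$. Since $g_0>0$, this proves (II). $\blacksquare$
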